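# A Contraction Proof of the Convergence Theorems for Proximal Convexification of Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas showed that a nonconvex constrained problem can be solved locally by applying steepest descent or Newton's method to the value function of a proximally regularized problem. His two convergence theorems assume twice continuously differentiable data, linearly independent active gradients, strict complementarity, and second-order sufficiency. Their proof passes through local conjugate functions and the theory of multiplier methods. We give a short, self-contained proof of both theorems, inequality constraints included, which uses neither. It rests on one contraction mapping that works for all proximal parameters above a fixed positive bound. The upper bound on the parameter in the first theorem turns out to be unnecessary, and Lipschitz continuity of the Hessians is used only for the quadratic estimates.

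**Key Words.** Convexification procedures, proximal point methods, Kuhn–Tucker systems, contraction mappings, Newton's method.

## 1. Introduction

Let $x^*$ be a local minimum of the nonlinear program

$$\text{minimize } f(x), \qquad \text{subject to } h(x)=0,\ g(x)\le 0, \tag{1}$$

where $f:R^n\to R$, $h:R^n\to R^m$, $g:R^n\to R^r$. To bring nonconvex problems within reach of primal–dual decomposition, Bertsekas (Ref. 1) proposed solving a sequence of problems

$$\text{minimize } f(x)+(1/2c)|y-x|^2, \qquad \text{subject to } h(x)=0,\ g(x)\le 0, \tag{2}$$

with $c>0$. The added term supplies curvature and does not couple the coordinates of $x$. If $\varphi_c(y)$ denotes the locally optimal value of (2), the vector $y$ is updated by steepest descent,

$$y_{k+1}=y_k-\alpha_k\nabla\varphi_{c_k}(y_k), \tag{3}$$

or by Newton's method,

$$y_{k+1}=y_k-[\nabla^2\varphi_{c_k}(y_k)]^{-1}\nabla\varphi_{c_k}(y_k). \tag{4}$$

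The main results of Ref. 1, Propositions 2.1 and 2.2, describe $\varphi_c$ and these iterations under the standard second-order assumptions listed in Section 2. The first treats $y$ near $x^*$ and $c$ in a compact positive interval. The second treats $y$ in an arbitrary sphere and $c$ large.

For a single value of $c$, the implicit function theorem gives a local solution of (2), as Ref. 1 observes. The difficulty is to control the neighborhood and the constants as $c$ varies. To do this, Ref. 1 develops a local convex conjugate, uses it to build a dual problem, and identifies (3) and (4) with multiplier methods for that problem. It then appeals to six results from Refs. 2–4. The argument is given for equality constraints, with the final deductions left to the reader.

Parts of these results have since been obtained in greater generality. Pennanen (Ref. 5) and Rockafellar (Ref. 6) proved local convergence of the proximal point algorithm, which is (3) with $\alpha_k=c_k$, without global monotonicity or convexity. For small values of the parameter, smoothness of the proximal mapping or of $\varphi_c$ follows from the theory of active manifolds (Refs. 7–9). These works use the apparatus of variational analysis, and we know of none that proves the two propositions in full.

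The purpose of this paper is to prove both propositions directly from the Kuhn–Tucker equations. Two observations suffice.

First, *the proximal term enters these equations linearly*. It therefore cancels from the variation of their Jacobian, and one ball serves as the domain of a contraction for all $c$ bounded away from zero. This gives existence, uniqueness, and an error bound of order $|y-x^*|/c$ in a single step.

Second, *iteration (4) is an ordinary Newton step for the Kuhn–Tucker equations of problem (1)*, started at the solution of (2). Its error is thus of the order of the square of that bound when the Hessians are Lipschitz continuous. No conjugate function, dual problem, or theorem on multiplier methods is needed.

Both observations have antecedents in the study of multiplier methods, where bounds of order $1/c$ are due to Polyak and Tret'yakov (Ref. 10) and Bertsekas (Ref. 4). The argument closest to ours is in Bertsekas's book (Ref. 11, Section 2.2). There the multiplier error is divided by $c$, and the implicit function theorem is applied along a compact interval of values of $1/c$. We borrow this scaling and this interval. The contraction is the fixed-Jacobian map from the usual proof of the inverse function theorem. The link between second-order multiplier updates and Newton's method for the Kuhn–Tucker equations is discussed by Tapia (Ref. 12) and in Ref. 11. Our contribution is to apply these devices to problem (2) itself, which makes the passage through duality unnecessary.

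Vectors are columns, and a prime indicates the transpose. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $S(x;\epsilon)$ for the open sphere (ball) with center $x$ and radius $\epsilon$. For a vector function $a$, the columns of $\nabla a$ are the gradients of its components.

## 2. Convergence Analysis

Put $A=\{j\mid g_j(x^*)=0\}$. The following four assumptions, those of Ref. 1, are in force throughout.

**Assumption 2.1.** On some open sphere about $x^*$, the functions $f,h,g$ are of class $C^2$.

**Assumption 2.2.** The vectors $\nabla h_i(x^*)$, $i=1,\dots,m$, and $\nabla g_j(x^*)$, $j\in A$, are linearly independent. We denote by $\lambda^*,\mu^*$ the unique Kuhn–Tucker multipliers of (1) at $x^*$.

**Assumption 2.3.** We have $\mu_j^*>0$ for every $j\in A$.

**Assumption 2.4.** The matrix $\nabla^2f(x^*)+\sum_i\lambda_i^*\nabla^2h_i(x^*)+\sum_j\mu_j^*\nabla^2g_j(x^*)$ is positive definite on the subspace orthogonal to the vectors in Assumption 2.2.

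The next assumption is used only where it is named.

**Assumption 2.5.** The Hessians of $f$, of each $h_i$, and of each $g_j$ with $j\in A$ are Lipschitz continuous near $x^*$.

The Kuhn–Tucker conditions for problem (2) read

$$\nabla f(x)+\nabla h(x)\lambda+\nabla g(x)\mu=(y-x)/c, \tag{5}$$

$$h(x)=0,\qquad g(x)\le0,\qquad \mu\ge0,\qquad \mu_jg_j(x)=0,\quad j=1,\dots,r. \tag{6}$$

A solution $(x,\lambda,\mu)$ for which $x$ is a local minimum of (2) is called a *local minimum–Lagrange multiplier pair*. We now state the two results of Ref. 1, in slightly strengthened form.

**Proposition 2.1.** Given $\gamma_1>0$, there are $\epsilon>0$ and $\eta>0$ with the following properties. For $c\ge\gamma_1$ and $y\in S(x^*;\epsilon)$, problem (2) has exactly one local minimum–Lagrange multiplier pair $[x(y,c),\lambda(y,c),\mu(y,c)]$ in $S[(x^*,\lambda^*,\mu^*);\eta]$, and $g_j[x(y,c)]=0$ iff $j\in A$. Moreover:

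(i) The function

$$\varphi_c(y)=f[x(y,c)]+(1/2c)|y-x(y,c)|^2 \tag{7}$$

is of class $C^2$ on $S(x^*;\epsilon)$, and $x^*$ is its only minimum there. Its derivatives are

$$\nabla\varphi_c(y)=[y-x(y,c)]/c,\qquad \nabla^2\varphi_c(y)=[cI+P(y,c)]^{-1}. \tag{8}$$

The matrix $P(y,c)$ is symmetric and positive semidefinite, so $\nabla^2\varphi_c(y)$ is positive definite. It is given by

$$P(y,c)=N^{-1}-N^{-1}F(F'N^{-1}F)^{-1}F'N^{-1}. \tag{9}$$

Here $F$ has the columns $\nabla h_i[x(y,c)]$, $i=1,\dots,m$, and $\nabla g_j[x(y,c)]$, $j\in A$. The matrix $N$ is any invertible matrix that agrees on $\ker F'$ with

$$L(y,c)=\nabla^2f[x(y,c)]+\sum_i\lambda_i(y,c)\nabla^2h_i[x(y,c)]+\sum_j\mu_j(y,c)\nabla^2g_j[x(y,c)].$$

Such an $N$ exists, and (9) does not depend on its choice. In particular, $N=L(y,c)$ is allowed when this matrix is invertible.

(ii) Let $0<\delta\le1$, $c_k\ge\gamma_1$, and $\delta c_k\le\alpha_k\le(2-\delta)c_k$ for all $k$. From any $y_0\in S(x^*;\epsilon)$, iteration (3) converges to $x^*$, and

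$$|y_{k+1}-x^*|\le r_k|y_k-x^*|,\qquad r_k=\sup_{\substack{y\in S(x^*;\epsilon)\\ 1\le i\le n}}\left|1-\frac{\alpha_k}{c_k+e_i(y,c_k)}\right|, \tag{10}$$

where the $e_i(y,c)$ are the eigenvalues of $P(y,c)$. Furthermore, $\sup_k r_k<1$.

(iii) There is an $\bar\epsilon\in(0,\epsilon]$ such that, for any $c_k\ge\gamma_1$ and $y_0\in S(x^*;\bar\epsilon)$, iteration (4) stays in $S(x^*;\bar\epsilon)$ and converges to $x^*$. Under Assumption 2.5, there is a $B>0$ with

$$|y_{k+1}-x^*|\le B|y_k-x^*|^2\qquad\text{for all }k.$$

**Proposition 2.2.** Let $Y$ be an open sphere with center $x^*$, of arbitrary radius. There are $\gamma\ge0$ and $\eta>0$ with the following properties. For $c>\gamma$ and $y\in Y$, problem (2) has exactly one local minimum–Lagrange multiplier pair $[x(y,c),\lambda(y,c),\mu(y,c)]$ in $S[(x^*,\lambda^*,\mu^*);\eta]$, and $g_j[x(y,c)]=0$ iff $j\in A$. Moreover:

(i) Part (i) of Proposition 2.1 holds with $Y$ in place of $S(x^*;\epsilon)$.

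(ii) There is an $M_1>0$ such that, for all $c>\gamma$, $y\in Y$, $\alpha>0$,

$$|x(y,c)-x^*|\le(M_1/c)|y-x^*|, \tag{11}$$

$$|y-\alpha\nabla\varphi_c(y)-x^*|\le(1/c)\big(|c-\alpha|+(\alpha/c)M_1\big)|y-x^*|. \tag{12}$$

Under Assumption 2.5, there is also an $M_2>0$ such that, for all $c>\gamma$, $y\in Y$,

$$|y-[\nabla^2\varphi_c(y)]^{-1}\nabla\varphi_c(y)-x^*|\le(M_2/c^2)|y-x^*|^2. \tag{13}$$

In Ref. 1, the first proposition also requires $c\le\gamma_2$ for a fixed $\gamma_2$, and the whole of the second is stated under Assumption 2.5. We shall obtain both as special cases of one construction, valid on the region $c\ge\gamma_1$, $|y-x^*|<(\text{constant})\,c$.

## 3. Proofs of the Propositions

Besides elementary calculus, the contraction principle, and the implicit function theorem, we use only the classical second-order sufficiency test (Ref. 13, Chapter 10). For a problem with $C^2$ data, it says that a Kuhn–Tucker point is a strict local minimum if the active inequalities have positive multipliers and the Hessian of the Lagrangian is positive definite on the subspace orthogonal to the gradients of all active constraints.

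Call a pair of matrices $(L,F)$ *regular* if $L$ is symmetric, $F$ has linearly independent columns, and $v'Lv>0$ for all nonzero $v\in\ker F'$. If $F$ has no columns, the terms containing it are omitted. We begin with a standard fact of linear algebra.

**Lemma 3.1.** If $(L,F)$ is regular, then

$$K=\begin{bmatrix}L&F\\F'&0\end{bmatrix}$$

is invertible, and the upper left $n\times n$ block $P$ of $K^{-1}$ is symmetric and positive semidefinite. There exist invertible matrices $N$ that agree with $L$ on $\ker F'$, and for each of them $P$ equals the right-hand side of (9).

**Proof.** Any solution of

$$Lv+Fw=u,\qquad F'v=0 \tag{14}$$

satisfies $u'v=v'Lv$. For $u=0$, this forces $v=0$ and then $w=0$. Hence $K$ is invertible, and (14) gives $v=Pu$. The matrix $P$ is symmetric because $K$ is, and $u'Pu=v'Lv\ge0$.

Since $L$ is one-to-one on $\ker F'$, its restriction to that subspace extends to an invertible matrix $N$. Replacing $L$ by any such $N$ does not change the solutions of (14). Thus (14) is equivalent to

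$$v=N^{-1}(u-Fw),\qquad F'N^{-1}Fw=F'N^{-1}u.$$

As the solution is unique, $F'N^{-1}F$ is invertible. Eliminating $w$ gives (9). $\square$

We now fix the notation and two constants. Let $a$ be the vector function with components $h_i$ and $g_j$, $j\in A$. Let $\nu$ be the vector of the corresponding multipliers, and write $z=(x,\nu)$, $z^*=(x^*,\nu^*)$. Put

$$F(x)=\nabla a(x),\qquad L(z)=\nabla^2f(x)+\sum_i\nu_i\nabla^2a_i(x),$$

$$\Phi(z)=\begin{bmatrix}\nabla f(x)+F(x)\nu\\a(x)\end{bmatrix},\qquad K(z)=\begin{bmatrix}L(z)&F(x)\\F(x)'&0\end{bmatrix},\qquad E=\begin{bmatrix}I&0\\0&0\end{bmatrix}.$$

Then $\Phi(z^*)=0$, and $K$ is the Jacobian of $\Phi$.

Fix $\gamma_1>0$. The pair $(L(z^*),F(x^*))$ is regular, and adding $tI$, $t\ge0$, to the first member of a pair preserves regularity. By Lemma 3.1, $K_t=K(z^*)+tE$ is invertible for all $t\ge0$. Therefore,

$$M=2\max_{0\le t\le1/\gamma_1}\|K_t^{-1}\|$$

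is finite. Choose $\eta>0$ so that every $z$ in the closed ball $W=\{z\mid|z-z^*|\le\eta\}$ satisfies the following conditions:

(a) $x$ lies in the sphere of Assumption 2.1, $\mu_j>0$ for $j\in A$, and $g_j(x)<0$ for $j\notin A$;

(b) $(L(z),F(x))$ is regular;

(c) $\|K(z)-K(z^*)\|\le1/M$.

Conditions (a), (c), and the rank condition in (b) hold near $z^*$ by continuity. If the rest of (b) failed along a sequence $z_k\to z^*$, there would be unit vectors $v_k$ with $F(x_k)'v_k=0$ and $v_k'L(z_k)v_k\le0$. A limit point of these vectors would violate Assumption 2.4.

By (c), we have $|K(z)w|\ge(2/M-1/M)|w|$ for all $w$, so that

$$\|K(z)^{-1}\|\le M,\qquad z\in W. \tag{15}$$

For $c\ge\gamma_1$, set

$$D_c=S(x^*;c\eta/M).$$

The next lemma is the main step.

**Lemma 3.2.** For $c\ge\gamma_1$ and $y\in D_c$, the system (5), (6) has exactly one solution within distance $\eta$ of $(x^*,\lambda^*,\mu^*)$. For this solution, $\mu_j=0$ when $j\notin A$, the active set is $A$, and $x(y,c)$ is a strict local minimum of (2). The corresponding vector $z(y,c)$ is of class $C^1$ in $y$ and satisfies

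$$|z(y,c)-z^*|\le(M/c)|y-x^*|<\eta. \tag{16}$$

**Proof.** If $(x,\lambda,\mu)$ is within distance $\eta$ of $(x^*,\lambda^*,\mu^*)$, then $z\in W$. In view of (a), conditions (5), (6) then hold iff $\mu_j=0$ for $j\notin A$ and

$$G(z):=\Phi(z)-\begin{bmatrix}(y-x)/c\\0\end{bmatrix}=0. \tag{17}$$

The zeros of $G$ are the fixed points of

$$T(z)=z-K_{1/c}^{-1}G(z).$$

Since $G$ has Jacobian $K(z)+E/c$, the Jacobian of $T$ is

$$I-K_{1/c}^{-1}[K(z)+E/c]=K_{1/c}^{-1}[K(z^*)-K(z)].$$

*The term $E/c$ has canceled*, and by (c) this matrix has norm at most $1/2$ on $W$. Also, $|T(z^*)-z^*|\le(M/2c)|y-x^*|$. Hence, for $z\in W$,

$$|T(z)-z^*|\le\tfrac12|z-z^*|+(M/2c)|y-x^*|<\eta.$$

Thus $T$ is a contraction of $W$ into itself and has exactly one fixed point $z(y,c)$ there. The last display, applied to that point, gives (16).

By (17) and (a), the active set is $A$ and its multipliers are positive. By (b), the pair $(L(z)+I/c,F(x))$ is regular, so the sufficiency test shows that $x(y,c)$ is a strict local minimum. The same regularity makes $K(z)+E/c$ invertible. Since $z(y,c)$ is interior to $W$ and is the only zero of $G$ in $W$, the implicit function theorem shows that it is of class $C^1$ in $y$. $\square$

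From now on, $P(y,c)$ is the upper left $n\times n$ block of $K[z(y,c)]^{-1}$. Lemma 3.1 shows that it is given by (9), and (15) shows that its eigenvalues satisfy

$$0\le e_i(y,c)\le M. \tag{18}$$

We abbreviate $z=z(y,c)$, $x=x(y,c)$, $P=P(y,c)$, $u=(y-x)/c$. Equation (17) becomes

$$\Phi(z)=\begin{bmatrix}u\\0\end{bmatrix}. \tag{19}$$

**Lemma 3.3.** For $c\ge\gamma_1$, the function (7) is of class $C^2$ on $D_c$, satisfies (8), and has $x^*$ as its only minimum on $D_c$.

**Proof.** Let $J_x$ and $J_u$ be the Jacobians of $x$ and $u$ with respect to $y$. Differentiating (19) and the identity $x+cu=y$ gives

$$J_x=PJ_u,\qquad F(x)'J_x=0,\qquad J_x+cJ_u=I.$$

Hence $J_u=(cI+P)^{-1}$. By the chain rule and (19),

$$\nabla\varphi_c(y)=J_x'\nabla f(x)+(I-J_x)'u=u-J_x'F(x)\nu=u.$$

This proves (8) and the $C^2$ property. The Hessian is positive definite, so $\varphi_c$ is strictly convex on $D_c$. Its gradient vanishes at $x^*$, because (16) gives $x(x^*,c)=x^*$. $\square$

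For the Newton step, define

$$\omega(s)=\max_{|\zeta-z^*|\le s}\|K(\zeta)-K(z^*)\|,\qquad 0\le s\le\eta.$$

This function is nondecreasing and bounded, and it tends to zero with $s$.

**Lemma 3.4.** Let $c\ge\gamma_1$, $y\in D_c$, and $y^+=y-[\nabla^2\varphi_c(y)]^{-1}\nabla\varphi_c(y)$. Then

$$|y^+-x^*|\le(2M^2/c)\,\omega(M|y-x^*|/c)\,|y-x^*|. \tag{20}$$

Under Assumption 2.5, inequality (13) holds with a constant $M_2$ independent of $y$ and $c$.

**Proof.** By (8),

$$y^+=y-(cI+P)u=x-Pu. \tag{21}$$

By (19), this is the $x$-component of $z-K(z)^{-1}\Phi(z)$. Since $\Phi(z^*)=0$,

$$z-K(z)^{-1}\Phi(z)-z^*=K(z)^{-1}\int_0^1\big[K(z)-K(z^*+\tau(z-z^*))\big](z-z^*)\,d\tau.$$

By (15), the right-hand side has norm at most $2M\omega(|z-z^*|)|z-z^*|$. Now (16) gives (20).

Under Assumption 2.5, $K$ is Lipschitz continuous near $z^*$. As $\omega$ is bounded, there is then a $C>0$ with $\omega(s)\le Cs$ on all of $[0,\eta]$. Take $M_2=2CM^3$. $\square$

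**Proof of Proposition 2.1.** Take $\epsilon=\gamma_1\eta/M$, so that $S(x^*;\epsilon)\subset D_c$ for all $c\ge\gamma_1$. Lemmas 3.1–3.3 give the opening assertion and part (i).

For part (ii), the map $y\mapsto y-\alpha_k\nabla\varphi_{c_k}(y)$ fixes $x^*$. Its Jacobian is symmetric, with eigenvalues $1-\alpha_k/[c_k+e_i(y,c_k)]$. The mean value inequality therefore gives (10) whenever $y_k\in S(x^*;\epsilon)$. By (18),

$$\frac{\delta\gamma_1}{\gamma_1+M}\le\frac{\alpha_k}{c_k+e_i(y,c_k)}\le2-\delta.$$

Hence $r_k\le1-\delta\gamma_1/(\gamma_1+M)<1$ for all $k$. The iterates thus stay in $S(x^*;\epsilon)$ and converge to $x^*$.

For part (iii), choose $\bar\epsilon\in(0,\epsilon]$ with $(2M^2/\gamma_1)\,\omega(M\bar\epsilon/\gamma_1)\le1/2$. By (20), each Newton step from a point of $S(x^*;\bar\epsilon)$ at least halves the distance to $x^*$. Under Assumption 2.5, Lemma 3.4 gives the quadratic estimate with $B=M_2/\gamma_1^2$. $\square$

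**Proof of Proposition 2.2.** Carry out the construction with $\gamma_1=1$. If $Y$ has radius $\rho$, put

$$\gamma=\max\{1,M\rho/\eta\}. \tag{22}$$

Then $Y\subset D_c$ for $c>\gamma$, and Lemmas 3.1–3.3 give the opening assertion and part (i). Inequality (11), with $M_1=M$, is contained in (16). It implies (12), because

$$y-\alpha\nabla\varphi_c(y)-x^*=(1-\alpha/c)(y-x^*)+(\alpha/c)[x(y,c)-x^*].$$

Finally, (13) is the last assertion of Lemma 3.4. $\square$

## 4. Computational Aspects

**Form of the Newton Step.** By (21), iteration (4) can be performed without choosing a matrix $N$. After solving (2), one solves (14) with $L=L(y,c)$ and $u=[y-x(y,c)]/c$, and sets $y^+=x(y,c)-v$. By (20), the convergence in Proposition 2.1(iii) is superlinear even without Assumption 2.5.

**Size of the Threshold.** In the proof of Proposition 2.2, the constants $\eta$, $M_1$, $M_2$ do not depend on $Y$, and the threshold (22) grows linearly with the radius of $Y$. In general, this rate of growth cannot be improved.

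**Example 4.1.** Let $n=1$, $f(x)=x$, $g(x)=-x$, with no equality constraints. Assumptions 2.1–2.5 hold at $x^*=0$, $\mu^*=1$. The only local minimum of (2) is

$$x(y,c)=\max\{y-c,0\},$$

and the constraint is active there iff $y\le c$. For $Y=S(0;\rho)$, the assertion on active constraints in Proposition 2.2 therefore requires $\gamma\ge\rho$. In the same way, Proposition 2.1 requires $\epsilon\le\gamma_1$, so the lower bound on $c$, unlike the upper bound, cannot be dropped.

## References

1. BERTSEKAS, D. P., *Convexification Procedures and Decomposition Methods for Nonconvex Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 29, pp. 169–197, 1979.
2. BERTSEKAS, D. P., *Combined Primal–Dual and Penalty Methods for Constrained Minimization*, SIAM Journal on Control, Vol. 13, pp. 521–544, 1975.
3. BERTSEKAS, D. P., *Multiplier Methods: A Survey*, Automatica, Vol. 12, pp. 133–145, 1976.
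4. BERTSEKAS, D. P., *On Penalty and Multiplier Methods for Constrained Minimization*, SIAM Journal on Control and Optimization, Vol. 14, pp. 216–235, 1976.
5. PENNANEN, T., *Local Convergence of the Proximal Point Algorithm and Multiplier Methods without Monotonicity*, Mathematics of Operations Research, Vol. 27, pp. 170–191, 2002.
6. ROCKAFELLAR, R. T., *Advances in Convergence and Scope of the Proximal Point Algorithm*, Journal of Nonlinear and Convex Analysis, Vol. 22, pp. 2347–2374, 2021.
7. DANIILIDIS, A., HARE, W., and MALICK, J., *Geometrical Interpretation of the Predictor–Corrector Type Algorithms in Structured Optimization Problems*, Optimization, Vol. 55, pp. 481–503, 2006.
8. DAVIS, D., and DRUSVYATSKIY, D., *Proximal Methods Avoid Active Strict Saddles of Weakly Convex Functions*, arXiv:1912.07146, 2019.
9. HANG, N. T. V., and SARABI, E., *A Fresh Look into Variational Analysis of $\mathcal C^2$-Partly Smooth Functions*, arXiv:2411.00655, 2024.
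10. POLYAK, B. T., and TRET'YAKOV, N. V., *A Method of Penalty Estimates for Conditional Extremum Problems*, USSR Computational Mathematics and Mathematical Physics, Vol. 13, pp. 42–58, 1973.
11. BERTSEKAS, D. P., *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, New York, 1982.
12. TAPIA, R. A., *Diagonalized Multiplier Methods and Quasi-Newton Methods for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 22, pp. 135–194, 1977.
13. LUENBERGER, D. G., *Introduction to Linear and Nonlinear Programming*, Addison-Wesley, Reading, Massachusetts, 1973.
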